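# Separating Disjunctive Cuts for Smooth Convex Mixed Integer Nonlinear Programs at the Optimal Dimension-Free Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Kılınç, Linderoth and Luedtke proved that a sequence of cut-generating linear programs attains, in the limit, the strength of the best disjunctive cut for a convex mixed integer nonlinear program. We keep their linear program, choose the linearization points differently, and obtain a rate. Suppose that the linear relaxation is bounded, the constraints have Lipschitz gradients, and each feasible term of the disjunction has a Slater point. For a simple disjunction, our cut after $t$ iterations is within $O(1/t^2)$ of the best possible depth. For a disjunction with $m$ polyhedral terms, two variants give errors $O(m\log^2(2m)/t^2)$ and $O(1/t)$. The constants involve only smoothness, diameter and Slater parameters, and every subproblem is a linear program. Among deterministic first-order procedures, with the dimension unrestricted, the order $1/t^2$ is optimal for simple disjunctions and the order $1/t$ is optimal uniformly in $m$.

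## 1 Introduction

This paper concerns the number of linearizations needed to generate a strong disjunctive cut for the mixed integer nonlinear program

$$\min\{c^Tx \mid g_j(x)\le 0\ \ \forall j\in J,\quad x\in X,\quad x_I\in\mathbb Z^{|I|}\}. \tag{MINLP}$$

Throughout, $X\subset\mathbb R^n$ is a polytope and the finitely many functions $g_j:\mathbb R^n\to\mathbb R$ are convex and differentiable. Given a point $\bar x$ and a disjunction, the greatest depth of a cut is the distance $d^*$ from $\bar x$ to the disjunctive hull.

Stubbs and Mehrotra [16], extending the theory of Balas [2], compute $d^*$ from a convex program with nondifferentiable perspective constraints. Zhu and Kuno [17] use one outer approximation instead, and may miss a violated cut. Kılınç, Linderoth and Luedtke [7, 8] refine the approximation iteratively. Their main theorem [7, Theorem 2] says that, for a simple disjunction, the depth $d_t$ of the $t$-th cut tends to $d^*$. Bonami [4] obtains linearization points from a nonlinear program, and Lodi, Tanneau and Vielma [11] solve a conic separation problem. Fang, Sin and Byeon [6] use iterative refinement within Benders decomposition. We know of no dimension-free convergence rate in this literature.

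The obstacle to a fast rate is that the perspective of a smooth function is not smooth. The accelerated level method of Lan [9] has error $O(1/t^2)$ on smooth problems, but its guarantee on nonsmooth ones is $O(1/\sqrt t)$. Relative smoothness, developed by Bauschke, Bolte and Teboulle [3] and by Lu, Freund and Nesterov [12], leads to $O(1/t)$. That rate cannot be accelerated in general [5], even for the entropy kernel [1]. Methods of ellipsoid type converge geometrically, but at a rate that deteriorates with the dimension.

We give a procedure for disjunctions with any number $m$ of polyhedral terms. As in [7], each iteration adds one linearization point per term and produces a valid cut, and $d_t\to d^*$ without a constraint qualification. Now let $L$ be a smoothness constant of the $g_j$, let $D$ bound the diameters of the terms, and let $M$ be an exact penalty constant, which exists under Slater's condition. Our two rules for choosing the points give, respectively,

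$$d^*-d_t=O\!\left(\frac{m\log^2(2m)\,MLD^2}{t^2}\right)\qquad\text{and}\qquad d^*-d_t=O\!\left(\frac{MLD^2}{t}\right).$$

The hidden constants are absolute when one scalar parameter is matched to the data. Any other positive value of that parameter preserves the order in $t$. The analysis also covers Hölder continuous gradients. These rates are for our choice of points, and we claim none for the original choice in [7].

Both orders are sharp for deterministic procedures that evaluate $g$ and $\nabla g$ at $m$ points of $X$ per iteration, when $n$ may grow with $t$. A simple disjunction can force an error of order $MLD^2/t^2$. For each fixed $\epsilon>0$, a polyhedral disjunction with $O(t^{3+\epsilon})$ terms can force an error of order $MLD^2/t$. Thus acceleration is possible for every fixed number of terms, but not uniformly in that number.

We use the level sets of Lemaréchal, Nemirovskii and Nesterov [10], and Nesterov's averaging [14] in the form given by Lan [9]. Our centering function combines the Shannon and square-root entropies, as Zimmert and Seldin [18] do for bandit problems. The new part of the upper bound is a step rule, with its analysis, that permits acceleration while the weights of the terms change or vanish.

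We fix notation in §2. The procedure and its convergence theorem are in §3, and §4 reduces its auxiliary problems to linear programs. The lower bounds are proved in §5 and §6, and §7 concludes.

## 2 Disjunctive Hulls and Their Linearizations

We write $|\cdot|$ for the Euclidean norm. Depth is measured in $\|\cdot\|$, which is either the 1-norm or the $\infty$-norm. A disjunction is given by nonempty polytopes $X_1,\dots,X_m\subseteq X$. A simple disjunction has the two terms $X\cap\{x_i\le k\}$ and $X\cap\{x_i\ge k+1\}$. Put

$$R_h=\{x\in X_h\mid g(x)\le0\},\qquad \mathcal R=\operatorname{conv}\bigcup_h R_h,\qquad d^*=\min_{x\in\mathcal R}\|x-\bar x\|.$$

As in [7], we assume $\mathcal R\ne\emptyset$. Let $D>0$ be a known bound on the Euclidean diameter of every $X_h$.

We work in the polytope

$$Z=\Big\{z=(\lambda_h,\tilde y_h)_{h=1}^m \;\Big|\; \lambda\ge0,\ \sum_h\lambda_h=1,\ \tilde y_h\in\lambda_hX_h\ \ \forall h\Big\}.$$

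Fix points $c_h\in X_h$. Write $y_h=\tilde y_h/\lambda_h$, with $y_h=c_h$ if $\lambda_h=0$. With $G(x)=\max\{0,\max_jg_j(x)\}$, define

$$d(z)=\Big\|\sum_h\tilde y_h-\bar x\Big\|,\qquad v(z)=\sum_h\lambda_hG(y_h).$$

Both functions are continuous on $Z$, and $d^*=\min\{d(z)\mid z\in Z,\ v(z)=0\}$.

Given finite sets $\mathcal K_h\subset X_h$, let $Z(\mathcal K)$ consist of the $z\in Z$ such that

$$\lambda_hg(p)+\nabla g(p)^T(\tilde y_h-\lambda_hp)\le0\qquad\forall p\in\mathcal K_h,\ \forall h.$$

The separation linear program of [7], written for $m$ terms, is

$$d_{\mathcal K}=\min\{d(z)\mid z\in Z(\mathcal K)\}. \tag{LP}$$

Its dual yields an inequality $\alpha^Tx\ge\beta$ that is valid for $\mathcal R$, with $\alpha$ of dual norm at most one and $\beta-\alpha^T\bar x=d_{\mathcal K}$. The value $d_{\mathcal K}$ is at most $d^*$ and does not decrease when points are added.

Rates will be stated under two conditions. The first is that, for some $\nu\in[0,1]$ and $L>0$,

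$$g_j(y)\le g_j(p)+\nabla g_j(p)^T(y-p)+L|y-p|^{1+\nu}\qquad\forall p,y\in X,\ j\in J. \tag{H}$$

This always holds with $\nu=0$, and it holds with $\nu=1$ if the gradients are Lipschitz on $X$. The second is that, for some $M>0$,

$$d^*\le d(z)+Mv(z)\qquad\forall z\in Z. \tag{P}$$

**Lemma 1.** *Let $\Delta$ be the diameter of $X$ in $\|\cdot\|$, and let $\rho>0$. Suppose that for each $h$, either some point of $X_h$ satisfies $g_j\le-\rho$ for all $j$, or $G\ge\rho$ on $X_h$. Then (P) holds for every $M\ge\Delta/\rho$.*

*Proof.* In the first case, move $y_h$ toward the given point by the fraction $G(y_h)/(G(y_h)+\rho)$. The result lies in $R_h$ by convexity. In the second case, replace $y_h$ by any point of $\mathcal R$. Each $y_h$ moves by at most $\Delta G(y_h)/\rho$, and the new convex combination lies in $\mathcal R$. □

By compactness, such a $\rho$ exists whenever each nonempty $R_h$ contains a point at which all nonlinear constraints are strict.

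## 3 Accelerated Generation of Disjunctive Cuts

The procedure is a sequence of tests. A test receives a level $\ell\ge d_{\mathcal K}$ and a budget $N$, and tries to make $d_{\mathcal K}>\ell$ within $N$ iterations. It is guided by a concave function $\Phi$ and an accuracy $\chi$. A *center* is a point of the level set

$$\{z\in Z(\mathcal K)\mid d(z)\le\ell\}$$

at which $\Phi$ is within $\chi$ of its maximum over that set. Write $u_h=(y_h-c_h)/D$, so that $|u_h|\le1$ and $\lambda_hu_h$ is linear in $z$. We consider two rules for obtaining linearization points $p_h\in X_h$ from the current center $z$.

**Rule A.** Set

$$\Omega=2\ln m+12,\qquad \bar a=\frac{N}{192\,m\Omega},\qquad \omega(s)=1+\frac1{\sqrt{ms}},\qquad \varphi(s)=s(3-\ln s)+4\sqrt{s/m},$$

with $\varphi(0)=0$. Use $\chi=1/(2N)$ and

$$\Phi(z)=\sum_h\varphi(s_h),\qquad s_h=\lambda_h(2-|u_h|^2).$$

The rule keeps sums $(W_h,Y_h)$, which are zero at the start of each test. Let $a$ be the largest number in $(0,\bar a]$ such that

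$$a^2\lambda_h\le\omega(\lambda_h)(W_h+a\lambda_h)\qquad\text{whenever }\lambda_h>0. \tag{1}$$

Take $p_h=(Y_h+a\tilde y_h)/(W_h+a\lambda_h)$, or $p_h=c_h$ if the denominator is zero. Once the next center $z'$ is known, compute

$$\Gamma=2\Phi\big(\tfrac12(z+z')\big)-\Phi(z)-\Phi(z').$$

If $\Gamma\le2\Omega/N$, call the iteration *serious* and add $a(\lambda'_h,\tilde y'_h)$ to $(W_h,Y_h)$ for every $h$. Otherwise leave the sums unchanged.

**Rule B.** Set $\tau=1/(mN)$ and $\chi=\tau/(4N)$, and use

$$\Phi(z)=-\sum_h\frac{|\lambda_hu_h|^2}{\lambda_h+\tau},\qquad p_h=\frac{\tilde y_h+\tau c_h}{\lambda_h+\tau}.$$

This rule adapts the relative smoothness idea of [3, 12] to level sets.

Algorithm 1 uses one of the rules together with positive tolerances $\varepsilon_N$.

```
K_h ← ∅ for all h; solve (LP)
for N = 1, 2, 4, 8, ... do                    (phase N)
    repeat
        ℓ ← d_K + ε_N
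    until Test(ℓ, N) returns failure

Test(ℓ, N):
    z ← a center
    repeat N times                            (one iteration each)
        compute p_1, ..., p_m by the rule
        add p_h to K_h for all h; solve (LP)
        if d_K > ℓ then return success
        z' ← a center of the new level set
        under Rule A, update the sums
        z ← z'
    return failure
```

*Algorithm 1: Cut generation by level tests.*

Let $d_t$ be the value of (LP) after $t$ iterations in total. We will show that a failed test exhibits a nearly feasible point at level $\ell$. The proofs use the identity

$$\alpha|u|^2+\beta|u'|^2-\frac{|\alpha u+\beta u'|^2}{\alpha+\beta}=\frac{\alpha\beta}{\alpha+\beta}|u-u'|^2\qquad(\alpha,\beta\ge0,\ \alpha+\beta>0). \tag{2}$$

The function $\varphi$ is concave and increasing on $[0,3]$. On $(0,2]$ it satisfies

$$\varphi'(s)\ge\omega(s),\qquad -\varphi''(s)=\omega(s)/s. \tag{3}$$

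By (2), each $s_h$ is concave in $z$, and so is $\Phi$ under either rule. Under Rule A, write $\Gamma=\sum_h\Gamma_h$, where $\Gamma_h\ge0$ is the contribution of term $h$. We drop the subscript $h$ from the other variables when discussing a single term.

**Lemma 2.** *Let $z,z'\in Z$, and fix a term $h$ with $b=\max\{\lambda,\lambda'\}>0$. For every $w\in X_h$,*

$$(\lambda-\lambda')^2\le\frac{24\,b\,\Gamma_h}{\omega(b)},\qquad |\lambda'(y'-w)-\lambda(y-w)|^2\le\frac{120\,D^2b\,\Gamma_h}{\omega(b)}.$$

*Proof.* By symmetry assume $\lambda'\le\lambda$, and put $e=\lambda'|u-u'|$. Let $s,s',s''$ be the values of $s_h$ at $z$, $z'$ and their midpoint. All three lie in $[0,2b]$. By (2),

$$2s''-s-s'=\frac{\lambda\lambda'}{\lambda+\lambda'}|u-u'|^2\ge\frac{e^2}{2b}.$$

With $\bar s=(s+s')/2$, the relations (3) give

$$\Gamma_h=2[\varphi(s'')-\varphi(\bar s)]+[2\varphi(\bar s)-\varphi(s)-\varphi(s')]\ge\omega(2b)\left(\frac{e^2}{2b}+\frac{(s-s')^2}{8b}\right).$$

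Since $\omega(2b)\ge\omega(b)/\sqrt2$, the quantity $Q=4e^2+(s-s')^2$ is at most $8\sqrt2\,b\,\Gamma_h/\omega(b)$.

Next, $s-s'=(\lambda-\lambda')(2-|u|^2)+\lambda'(|u'|^2-|u|^2)$. Therefore

$$\lambda-\lambda'\le|s-s'|+2e\le\sqrt{2Q},$$

which gives the first bound. The second follows from

$$D^{-1}|\lambda'(y'-w)-\lambda(y-w)|\le e+2(\lambda-\lambda')\le5e+2|s-s'|\le\sqrt{41Q/4}.\qquad\square$$

Define constants $E$ and $r$ according to the rule:

| Rule | $E$ | $r$ |
|---|---|---|
| A | $L\,(3\cdot10^5\,m\Omega^2D^2)^{(1+\nu)/2}$ | $(1+3\nu)/2$ |
| B | $L\,(5D^2)^{(1+\nu)/2}$ | $(1+\nu)/2$ |

**Proposition 1.** *Assume (H). If $\mathrm{Test}(\ell,N)$ fails, then some $\hat z\in Z$ satisfies $d(\hat z)\le\ell$ and $v(\hat z)\le EN^{-r}$.*

*Proof for Rule A.* The level sets within a test are convex and nested. Hence the midpoint of consecutive centers $z,z'$ lies in the level set of $z$, and

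$$\Gamma\le\Phi(z)-\Phi(z')+1/N.$$

Since $\sum_hs_h\le2$, Jensen's inequality gives $0\le\Phi\le m\varphi(2/m)\le\Omega-1$. The $N$ values of $\Gamma$ therefore sum to at most $\Omega$, and at least $N/2$ iterations are serious.

*Step 1: stability of the weights.* In a serious iteration, every term with $b=\max\{\lambda,\lambda'\}>0$ satisfies

$$\min\{\lambda,\lambda'\}>b/2\qquad\text{or}\qquad\omega(b)>\bar a. \tag{4}$$

Indeed, if the first alternative fails, Lemma 2 gives $b\,\omega(b)\le96\Gamma\le1/(m\bar a)$. As $b\,\omega(b)>\sqrt{b/m}$, this implies $1/\sqrt{mb}>\bar a$.

It follows that

$$a^2b\le3\,\omega(b)(W+ab). \tag{5}$$

Under the first alternative of (4), use (1) with $b<2\lambda$ and $\omega(\lambda)\le\sqrt2\,\omega(b)$. Under the second, use $a<\omega(b)$.

*Step 2: the error of a serious iteration.* Fix a term, and put

$$x=Y/W,\qquad W^+=W+a\lambda',\qquad x^+=(Y+a\tilde y')/W^+.$$

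Expressions with zero weight are read as zero, and we may assume $W^+>0$. The linearization of $g_j$ at $p$ is at most $G(x)$ at $x$. It is nonpositive at $y'$ if $\lambda'>0$. Thus (H) gives

$$W^+G(x^+)\le WG(x)+LW^+|x^+-p|^{1+\nu}. \tag{6}$$

The definitions of $p$ and $x^+$ give the two identities

$$\begin{aligned}(W+a\lambda')(x^+-p)&=a\,[\lambda'(y'-p)-\lambda(y-p)],\\ (W+a\lambda)(x^+-p)&=a\,[\lambda'(y'-x^+)-\lambda(y-x^+)].\end{aligned}$$

If $b>0$, apply Lemma 2 to the identity whose left side has coefficient $W+ab$. Using $W^+\le W+ab$ and (5), we obtain

$$W^+|x^+-p|^2\le\frac{120\,D^2a^2b\,\Gamma_h}{\omega(b)(W+ab)}\le360\,D^2\Gamma_h. \tag{7}$$

If $b=0$, then $x^+=p$ and the final bound is trivial.

At the end of the test, let $A=\sum_hW_h$, which is the sum of the serious steps $a$. Put $\hat z=(W_h,Y_h)_h/A$. This is a convex combination of centers, so $d(\hat z)\le\ell$. Sum (6) over all terms and serious iterations. The weights $W^+$ total at most $NA$, so Hölder's inequality and (7) give

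$$A\,v(\hat z)\le L\,(360\,D^2\Omega)^{(1+\nu)/2}(NA)^{(1-\nu)/2}. \tag{8}$$

*Step 3: the total step length.* We claim that $A\ge\bar aN/4$. Consider the increasing concave function

$$\Psi(W)=\bar a\ln\!\big(1+(mW/\bar a^2)^{1/3}\big).$$

We show that each serious iteration with $a<\bar a$ raises $\sum_h\Psi(W_h)$ by at least $1/12$.

In such an iteration, (1) is tight for some term with $\lambda>0$. For that term put $V=W+a\lambda$ and $\zeta=(mV/\bar a^2)^{1/3}$. Then $a^2\lambda=\omega(\lambda)V$, and hence $a\ge\omega(\lambda)\ge\omega(b)$. The second alternative of (4) is excluded, so $\lambda'>\lambda/2$. Moreover,

$$\omega(\lambda)\ge1\qquad\text{and}\qquad\omega(\lambda)^3\ge\frac{\omega(\lambda)}{m\lambda}=\frac{a^2}{mV}.$$

Consequently

$$\frac{a\lambda}{V}=\frac{\omega(\lambda)}a\ge\max\Big\{\frac1{\bar a},\ \frac1{(\bar amV)^{1/3}}\Big\}=\frac{\max\{1,1/\zeta\}}{\bar a}.$$

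By concavity, the increase in $\Psi$ for this term is at least

$$\Psi'(V)\,\frac{a\lambda}2=\frac{\bar a\,\zeta}{6(1+\zeta)}\cdot\frac{a\lambda}V\ge\frac{\max\{\zeta,1\}}{6(1+\zeta)}\ge\frac1{12}.$$

Suppose now that $A<\bar aN/4$. Fewer than $N/4$ serious iterations have $a=\bar a$, so more than $N/4$ have $a<\bar a$. Then

$$\frac N{48}<\sum_h\Psi(W_h)\le m\Psi(A/m)\le\frac N{192\,\Omega}\ln\!\big(1+(48m\Omega)^{1/3}\big)\le\frac N{96},$$

where the last step uses $\ln(49m\Omega)\le2\Omega$. This contradiction proves $A\ge N^2/(768\,m\Omega)$. Substituting into (8) and using $360\cdot768<3\cdot10^5$ completes the proof. □

*Proof for Rule B.* Put $\hat\lambda=\lambda+\tau$, $\hat u=\lambda u/\hat\lambda$ and $\theta=\tau/4$. For consecutive centers we have $(1-\theta)\hat\lambda\ge\theta\hat\lambda'$. Identity (2) with these two weights gives

$$\Phi(z)+\chi\ge\Phi((1-\theta)z+\theta z')\ge(1-\theta)\Phi(z)+\theta\Phi(z')+\frac\theta2\sum_h\hat\lambda'_h|\hat u'_h-\hat u_h|^2.$$

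Sum over the $N$ iterations, using $-1\le\Phi\le0$ and $\chi=\theta/N$. In some iteration, $\sum_h\hat\lambda'_h|\hat u'_h-\hat u_h|^2\le4/N$.

Applying (2) with weights $\lambda',\tau$ to the vectors $u'-\hat u$ and $-\hat u$ yields

$$\lambda'|u'-\hat u|^2\le\hat\lambda'|\hat u'-\hat u|^2+\tau.$$

Since $p_h=c_h+D\hat u_h$, that iteration has $\sum_h\lambda'_h|y'_h-p_h|^2\le5D^2/N$. By (H), $G(y'_h)\le L|y'_h-p_h|^{1+\nu}$ whenever $\lambda'_h>0$. Jensen's inequality shows that $\hat z=z'$ has the required properties. □

We can now prove the main result.

**Theorem 1.** *Run Algorithm 1 with either rule.*

*(a) If $\varepsilon_N\to0$, then $d_t\to d^*$.*

*(b) Assume (H) and (P), and take $\varepsilon_N=\gamma N^{-r}$ for any $\gamma>0$. Then for all $t\ge1$,*

$$0\le d^*-d_t\le(\gamma+ME)\left(\frac{20+16ME/\gamma}{t}\right)^{r}.$$

*In particular, if $\nu=1$ and $\gamma=ME$, the error is $O(m\log^2(2m)\,MLD^2/t^2)$ under Rule A and $O(MLD^2/t)$ under Rule B, with absolute constants.*

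*Proof.* A successful test raises $d_{\mathcal K}$ by more than $\varepsilon_N$. Since $d_{\mathcal K}\le d^*$, every phase ends. At the end of phase $N$, Proposition 1 supplies $\hat z_N\in Z$ with

$$d(\hat z_N)\le d_{\mathcal K}+\varepsilon_N,\qquad v(\hat z_N)\le EN^{-r}. \tag{9}$$

For (a), apply (9) with $\nu=0$. Any limit point $\hat z$ of these points has $v(\hat z)=0$. Hence $d^*\le d(\hat z)\le\lim_td_t\le d^*$.

For (b), put $\kappa=ME$ and $T=5+4\kappa/\gamma$. After the first iteration each term has a linearization point, so $v\le LD^{1+\nu}\le E$ on $Z(\mathcal K)$. By (P), $d^*-d_1\le\kappa$. Phase 1 therefore has at most $2+\kappa/\gamma\le T$ tests.

By (9) and (P), phase $N$ ends with error at most $(\gamma+\kappa)N^{-r}$. As $r\le2$, a phase $N\ge2$ starts with error at most $4(\gamma+\kappa)N^{-r}$. It too has at most $T$ tests. Thus phase $N$ is complete within $2TN$ iterations in total.

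If $t\ge2T$, let $N$ be the largest power of two with $2TN\le t$. Then $N>t/(4T)$, and the error is at most $(\gamma+\kappa)(4T/t)^r$. If $t<2T$, the same bound follows from $d^*-d_1\le\kappa$. □

The number of iterations needed to find some violated cut can be bounded without (P), by a procedure that knows neither $L$ nor $\nu$.

**Corollary 1.** *Assume (H). Suppose that $\bar x\notin\mathcal R$ and that (LP) initially has value zero. Put $v^*=\min\{v(z)\mid z\in Z,\ d(z)=0\}$. Then $v^*>0$, and running $\mathrm{Test}(0,N)$ for $N=1,2,4,\dots$ cuts off $\bar x$ within $1+4(E/v^*)^{1/r}$ iterations.*

*Proof.* Compactness gives $v^*>0$. By Proposition 1, a test with $EN^{-r}<v^*$ cannot fail. Summing the budgets up to the first such $N$ gives the bound. □

## 4 Implementation by Linear Programming

Centers need only be approximate, and $\Phi$ does not involve $g$. They can therefore be computed by linear programming with no further evaluations of the constraints.

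Let $\delta$ be the reciprocal of a positive integer, and let $\Xi$ be a grid of $[-1,1]$ with spacing at most $\sqrt{\delta/n}$. Write $\tilde u_h=\lambda_hu_h$. Under Rule A, replace $\lambda_h|u_h|^2$ by

$$\sum_{i=1}^n\max_{\xi\in\Xi}\,(2\xi\tilde u_{hi}-\xi^2\lambda_h),$$

which underestimates it by at most $\delta$. Replace $\varphi$ on $[0,3]$ by its linear interpolant at the multiples of $\delta$.

Since $\varphi$ is concave and increasing with $\varphi(0)=0$, it varies by at most $\varphi(\delta)\le8\sqrt\delta$ on an interval of length $\delta$. The resulting concave piecewise linear function is thus within $16m\sqrt\delta$ of $\Phi$. Its maximizer over the level set is a center whenever $32m\sqrt\delta\le\chi$.

Under Rule B, use the same tangents with $\lambda_h+\tau$ in place of $\lambda_h$. The total error is at most $2\delta$, so $4\delta\le\chi$ suffices.

In both cases, the maximization is a linear program whose additional variables and constraints are polynomially many in $n$, $m$ and $N$. An iteration therefore requires at most two linear programs, and each test requires one more at its start.

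## 5 A Lower Bound for Simple Disjunctions

A *first-order procedure* is given $X$, the terms, $\bar x$ and the constants $L,D,M$. In each iteration it selects at most $m$ points of $X$, as a deterministic function of earlier answers, and receives $g$ and $\nabla g$ at those points. Its computation is otherwise unrestricted. With any deterministic tie-breaking, both Algorithm 1 and the algorithm of [7] are of this kind.

Say that two functions $g,\hat g$ *hide depth $\delta$ for $t$ iterations* if

- they give the procedure the same answers in the first $t$ iterations, and
- $d^*=0$ for $g$, while $d^*\ge\delta$ for $\hat g$.

A procedure that always returns a valid inequality then cannot cut off $\bar x$ for $\hat g$ within $t$ iterations. Its error is at least $\delta$.

The first construction places Nesterov's quadratic [14] across a simple disjunction and uses the resisting oracle of Nemirovski and Yudin [13].

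**Theorem 2.** *For every $t\ge1$ there are $X\subset\mathbb R^{3t+2}$, $\bar x$ and a simple disjunction with the following property. For every first-order procedure, two convex quadratics hide depth $1/(t(t+1))$ for $t$ iterations. Both instances satisfy (H) and (P) with $\nu=1$, $L=8$, $D=20$ and $M=1$.*

*Proof.* Let $U\subset\mathbb R^{3t}$ be a polytope between the Euclidean balls of radii 1 and 2 about the origin. Take $x=(x_0,w,\eta)$ in $X=[0,1]\times U\times[0,19]$. The disjunction is $x_0\le0\vee x_0\ge1$, and $\bar x=(\frac12,0,0)$. For orthonormal vectors $q_1,\dots,q_t$ and $\beta\in\{0,1\}$, put

$$f_\beta=\Big(q_1^Tw-\frac{2x_0-1}{\sqrt t}\Big)^2+\sum_{i=1}^{t-1}\big(q_{i+1}^Tw-q_i^Tw\big)^2+\beta\,(q_t^Tw)^2.$$

Let $g=f_0-\eta$ and $\hat g=f_1-\eta$.

The inequality $(a-b)^2\le2a^2+2b^2$ shows that $f_\beta\le18$ on $X$ and that (H) holds with $L=8$. Raising $\eta$ to $\max\{\eta,f_\beta\}$ in each term proves (P) with $M=1$.

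After the procedure selects its points in iteration $i$, choose $q_i$ orthogonal to $q_1,\dots,q_{i-1}$ and to the $w$-parts of all points selected so far. These are fewer than $3t$ vectors. At the points of iteration $i$, we then have $q_j^Tw=0$ for all $j\ge i$. The answers depend only on $q_1,\dots,q_i$, and not on $\beta$.

Let $w^*=\sum_iq_i/\sqrt t$. For $g$, the points $(0,-w^*,0)$ and $(1,w^*,0)$ are feasible, and their midpoint is $\bar x$.

For $\hat g$ and $x_0\in\{0,1\}$, the $t+1$ quantities squared in $f_1$ sum to $\pm1/\sqrt t$ after the last is negated. By Cauchy–Schwarz, every point of $\mathcal R$ has $\eta\ge1/(t(t+1))$. □

For any fixed $m>2$, the same proof applies after repeating a term and taking $U\subset\mathbb R^{(m+1)t}$.

## 6 A Lower Bound for Disjunctions with Many Terms

The next construction hides a word that a procedure can read only a few letters at a time. Each wrong letter forces a violation in a certain set of terms. To keep other points from averaging this violation away, we need those sets to overlap very little. We use graphs of low-degree polynomials, as in the designs of Nisan and Wigderson [15].

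**Theorem 3.** *For each integer $k\ge3$ there is a constant $C_k$ such that the following holds. For every $t\ge1$ there are a polytope $X$, a point $\bar x$, a number $M>0$ and a polyhedral disjunction with $m\le C_kt^{3+8/(k-2)}$ terms such that, for every first-order procedure, two convex functions hide depth*

$$\frac{M}{17(kt+1)}$$

*for $t$ iterations. Both instances satisfy (H) and (P) with $\nu=1$, $L=1$, $D=2$ and this $M$.*

*Proof.* Put $K=kt+1$, and let $B$ be the least positive integer with $B^{k-2}>257k^2K^3t$. By Bertrand's postulate, there is a prime $q$ with $8kKB\le q\le16kKB$.

Let $\mathcal P$ be the set of polynomials over $\mathbb F_q$ of degree less than $k$ with coefficients in $\{0,\dots,B-1\}$. For a word $\sigma\in\{0,\dots,B-1\}^K$ and $1\le i\le K$, define

$$P_i^\sigma(\alpha)=\sigma_i+\sigma_{i-1}\alpha+\dots+\sigma_{i-k+1}\alpha^{k-1},$$

where letters with nonpositive index are zero.

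*The disjunction.* The variables are $\eta$ and a vector $w$ indexed by $(i,\alpha,P)\in\{1,\dots,K\}\times\mathbb F_q\times\mathcal P$. Let $e_{i\alpha P}$ be the unit vectors, and put

$$X=\{(w,\eta)\mid\|w\|_1\le1,\ 0\le\eta\le1\},\qquad\bar x=0,\qquad a^\sigma=\frac1{Kq}\sum_{i,\alpha}e_{i\alpha P_i^\sigma}.$$

The terms are

$$X_0=\operatorname{conv}\{-a^\sigma\mid\sigma\text{ a word}\}\times[0,1]$$

and the nonempty sets among

$$X_{i\alpha\beta}=\operatorname{conv}\{e_{i\alpha P}\mid P(\alpha)=\beta\}\times[0,1],\qquad 1\le i\le K,\quad\alpha,\beta\in\mathbb F_q.$$

Each has diameter at most $\sqrt3$. Their number satisfies $m\le Kq^2+1\le257k^2K^3B^2$. This gives the asserted bound on $m$, and also $mt<B^k$.

*The functions.* For $0\le l\le K$, let $S_l^\sigma=\{(i,P_i^\sigma)\mid i\le l\}$ and

$$f_l^\sigma(w)=\sum_{(i,P)\notin S_l^\sigma}\ \sum_\alpha\big(w_{i\alpha P}-\tfrac12\big)_+^2,\qquad g_l^\sigma=f_l^\sigma-\eta/M.$$

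The number $M\in(0,1]$ is chosen below, independently of $\sigma$. These functions satisfy (H) with $\nu=1$ and $L=1$. Since $f_l^\sigma\le1/4$ on $X$, raising $\eta$ proves (P).

We will take $g=g_K^\sigma$ and $\hat g=g_{K-1}^\sigma$. For $g$, the point $(-a^\sigma,0)$ and all the points $(e_{i\alpha P_i^\sigma},0)$ are feasible, so $\bar x\in\mathcal R$.

*The depth for $\hat g$.* For $z\in Z$, let $w_h$ be the $w$-part of $y_h$, and put $F(z)=\sum_h\lambda_hf_{K-1}^\sigma(w_h)$. We first prove that

$$\sum_h\lambda_hw_h=0\quad\Longrightarrow\quad F(z)\ge\frac1{16K}. \tag{10}$$

Summing the coordinates of the equation gives $\lambda_0=1/2$. Write $w_0=-\sum_\tau\pi_\tau a^\tau$ for a probability distribution $\pi$ on words. Let $\pi_i(P)$ be the probability that $P_i^\tau=P$.

Apart from $X_0$, only the term $h=(i,\alpha,P(\alpha))$ uses the coordinate $(i,\alpha,P)$. For this term,

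$$\lambda_h(w_h)_{i\alpha P}=\frac{\pi_i(P)}{2Kq},\qquad\lambda_h=\frac1{2Kq}\sum_{Q:\,Q(\alpha)=P(\alpha)}\pi_i(Q).$$

The tangent inequality $(\xi-\frac12)_+^2\ge\xi-\frac34$ therefore gives

$$\lambda_h\big((w_h)_{i\alpha P}-\tfrac12\big)_+^2\ge\frac1{2Kq}\Big(\frac{\pi_i(P)}4-\sum_{Q\ne P:\,Q(\alpha)=P(\alpha)}\pi_i(Q)\Big).$$

Distinct polynomials in $\mathcal P$ agree at fewer than $k$ points. Summing over $\alpha$, we see that each pair $(i,P)\notin S_{K-1}^\sigma$ contributes at least

$$\frac{q\,\pi_i(P)/4-k}{2Kq}$$

to $F(z)$.

Let $\mathcal C$ consist of the pairs $(i,P)\notin S_{K-1}^\sigma$ for which $P-P_i^\sigma$ is constant. There are at most $KB$ of them. Every word $\tau$ has $(i,P_i^\tau)\in\mathcal C$ for some $i$: take the first index at which $\tau$ differs from $\sigma$, or $i=K$ if $\tau=\sigma$. Hence $\sum_{(i,P)\in\mathcal C}\pi_i(P)\ge1$. All other contributions to $F$ are nonnegative, so

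$$F(z)\ge\frac{q/4-kKB}{2Kq}\ge\frac1{16K}.$$

This proves (10).

The function $F$ is continuous on the compact set $Z$ and does not involve $M$. There are finitely many words. We can therefore choose $M\in(0,1]$ so that, for every $\sigma$,

$$\Big\|\sum_h\lambda_hw_h\Big\|\le M\quad\Longrightarrow\quad F(z)\ge\frac1{17K}.$$

For $\hat g$, every point $(w,\eta)\in\mathcal R$ then has $\|w\|>M$ or $\eta\ge M/(17K)$. Thus $d^*\ge M/(17K)$.

*The choice of $\sigma$.* A point of $X$ has at most one coordinate with $w_{i\alpha P}>1/2$. If there is one, say that the point *probes* $(i,P)$. The value and gradient of $g_l^\sigma$ at a point depend on $l$ and $\sigma$ only through whether it probes a member of $S_l^\sigma$.

Choose $\sigma$ uniformly at random, and answer iteration $j$ using $g_{jk}^\sigma$. The points selected in iteration $j$ depend only on the first $(j-1)k$ letters. If $i>jk$, then $P_i^\sigma$ is uniform on $\mathcal P$ and independent of those letters. A given point of iteration $j$ therefore probes $S_K^\sigma\setminus S_{jk}^\sigma$ with probability at most $B^{-k}$.

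Since $mt<B^k$, there is a word for which no such probe occurs in the first $t$ iterations. For $j\le t$ we have $S_{jk}^\sigma\subseteq S_{K-1}^\sigma\subseteq S_K^\sigma$. For this word, all the answers given agree with those of both $g$ and $\hat g$. □

Theorem 3 shows that Rule B has the best order in $t$ among bounds independent of $m$. Taking $k$ large also rules out every bound $O(m^\theta MLD^2/t^2)$ with $\theta<1/3$ that is to hold for all $m$, $n$ and $t$.

## 7 Conclusion

With suitably chosen linearization points, the linear program of Kılınç, Linderoth and Luedtke approaches the deepest disjunctive cut at a rate independent of the dimension and of the number of constraints. Under Lipschitz gradients and Slater's condition, the optimal deterministic order is $1/t^2$ for each fixed number $m\ge2$ of terms, and $1/t$ uniformly in $m$. The best power of $m$ in the accelerated bound lies between $1/3$ and $1$, and we have not determined it. Our bounds count iterations rather than arithmetic operations. The constants have not been optimized, and the procedure has not been tested computationally.
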